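\documentclass[10pt]{amsart}
\usepackage{mathtools,amssymb}
\usepackage{hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Rig}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpartial}{\widehat{\partial}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[Multiaffine ADMM without sufficient decrease]{Multiaffine ADMM without Sufficient Decrease:\\ Interaction Graphs, Update Orders, and Rates}
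\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao, Goldfarb, and Curtis proved that the alternating direction method of multipliers (ADMM) finds stationary points of multiaffine constrained problems if every block after the first satisfies a strengthened convexity or injectivity condition. We determine when this condition can be dropped. For convex blocks the answer is exact: stationarity is guaranteed if and only if no block is updated between two of its neighbors in the interaction graph that both lack the condition. A suitable order therefore exists precisely when the blocks that lack it induce a bipartite graph. We also treat nonconvex blocks. If the order is drawn at random in each iteration, no condition on the graph is needed, and the objective terms of all blocks but the last may be arbitrary lower semicontinuous functions. Although the primal iterates can oscillate forever, we obtain an $o(\epsilon^{-2})$ iteration bound and, for semialgebraic problems, convergence of the multipliers with explicit rates. Coercivity is required only up to scaling symmetries. In particular, ADMM for nonnegative matrix factorization produces a convergent sequence of products from every starting point whenever the penalty parameter exceeds $2$.
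\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The \emph{alternating direction method of multipliers} (ADMM) treats a block-structured problem
$$\inf_{x=(x_0,\ldots,x_N)}\{\phi(x): C(x)=0\}$$
through its \emph{augmented Lagrangian} with penalty parameter $\rho>0$,
$$\Lag(x,w)=\phi(x)+\la w,C(x)\ra+\frac{\rho}{2}\|C(x)\|^2 .$$
Iteration $k$ consists of two steps:
\begin{enumerate}
\item For $i=0,\ldots,N$, choose $x_i^{k+1}\in\argmin_u\Lag(x_0^{k+1},\ldots,x_{i-1}^{k+1},u,x_{i+1}^k,\ldots,x_N^k,w^k)$.
\item Set $w^{k+1}=w^k+\rho\, C(x^{k+1})$.
\end{enumerate}

The classical theory concerns two convex blocks and linear constraints \cite{GM76,Boyd}. With three blocks the method can diverge \cite{CHYY}. Convergence is restored, even for nonconvex objectives, by a large penalty and a smooth final block that can absorb any constraint violation \cite{HLR,LP,WYZ}. Gao, Goldfarb, and Curtis \cite{GGC} carried this theory over to \emph{multiaffine} constraints, which are affine in each block separately. They showed that limit points are stationary if each block after the first either has an objective term with a strengthened convexity property or enters some constraint through a fixed injective linear map \cite[Theorem~4.3]{GGC}. With stronger conditions of this kind on all blocks, and the Kurdyka-\L{}ojasiewicz (K-\L{}) property, they proved convergence of the iterates \cite[Theorem~4.5]{GGC}.

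These conditions ensure that a small decrease of $\Lag$ forces a small step. Later work relies on the same mechanism. Hien and Papadimitriou \cite{HP} allow general nonlinear coupling and prove an $O(\epsilon^{-2})$ bound and K-\L{} rates, using surrogate subproblems that give sufficient decrease in every block. Chao, Ciebielski, Etesami, and Khadiv \cite{CCEK} study the unmodified method for quadratic multiaffine constraints and strongly convex objectives. They obtain an $o(1/k)$ rate for the values of $\Lag$, and a linear rate when the quadratic terms are small. Related results for linear constraints address multiconvex objectives \cite{WZ} and nonsmooth final blocks \cite{LYCM}.

The mechanism is unavailable in some of the simplest multiaffine models. In the constraint $XY=Z$, the coefficient of $Y$ is the variable $X$, which can lose rank. For the ADMM scheme for nonnegative matrix factorization proposed in \cite{Boyd}, stationarity of limit points was studied in \cite{HCWSH}, but, as noted in \cite{GGC}, their existence was not established. To bring such models under the theory of \cite{GGC}, one adds penalized slack variables, which changes the problem, or constraints that act as proximal terms, which changes the method.

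In this paper we analyze ADMM without requiring its steps to become small. We improve Theorems~4.3 and~4.5 of \cite{GGC} as follows.
\begin{itemize}
\item The blockwise conditions are replaced by a combinatorial condition on the update order and on the graph that records which blocks interact. For biaffine constraints and a separable convex objective, it is met by updating one side before the other, however many blocks there are.
\item For convex blocks the combinatorial condition is also necessary. When it fails, there is a problem on which ADMM misses the stationary set for every large $\rho$.
\item With a random update order, neither the blockwise conditions nor the combinatorial condition is needed.
\item We prove an iteration bound, finite length of the multiplier sequence, and rates, in a setting where the primal sequence need not converge.
\item Coercivity is needed only up to symmetries, strong convexity in the final block is weakened to convexity, and the penalty threshold no longer involves a condition number.
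\end{itemize}

Several ideas come from block coordinate descent. Powell \cite{Powell} showed that exact cyclic minimization can fail with three blocks. Grippo and Sciandrone \cite{GS} showed that two blocks need no convexity, and more generally that two blocks can be exempted from a strict quasiconvexity assumption. Our graph condition extends their argument, which looks ahead to the next update. Comparing an exact update with a proximal step appears in \cite{Beck,HWRL}, and passing to a nearby, nearly stationary point appears in \cite{DIL}. Working modulo scaling is familiar from alternating least squares \cite{Usch}. Randomly permuted ADMM was analyzed for linear systems in \cite{SLY}; our use of randomness imitates the maximum block improvement rule of \cite{CHLZ}.

\subsection{Organization of this paper}
Section~\ref{sec:problem} describes the problem class, and Section~\ref{sec:examples} gives examples. The assumptions and theorems are in Section~\ref{sec:main}. Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:general} develops estimates that hold for every update order, and Section~\ref{sec:convergence} uses them to prove the convergence theorems. The appendices contain the counterexample and the proof of a lemma on sequences.

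\subsection{Notation and Definitions}
All spaces are Euclidean. We write $(u,x_{\neq j})$ for $x$ with its $j$-th block replaced by $u$, and $\nabla_j$ for the derivative in that block. The indicator function of $S$ is $\iota_S$. The pseudoinverse of $Q$ is $Q^\dagger$, and $\lambda_{++}$ denotes the smallest positive eigenvalue, with $\lambda_{++}(0)=\infty$. The sets of regular and general subgradients \cite[8.3]{RW} are denoted by $\hpartial$ and $\partial$. A function is \emph{$M$-Lipschitz differentiable} if its gradient is $M$-Lipschitz; we always take $M>0$.

A point $x$ is a \emph{constrained stationary point} if $C(x)=0$ and $0\in\partial\phi(x)+\nabla C(x)^Tw$ for some $w$. A \emph{run} is any sequence generated by ADMM from $x^0\in\dom\phi$ and an arbitrary $w^0$, with an arbitrary choice among minimizers. We put $\Lag^k=\Lag(x^k,w^k)$. A sequence has \emph{finite length} if the norms of its increments are summable. Constants $c$, and those implicit in $O(\cdot)$, may depend on the problem, on $\rho$, and on the run, but not on $k$.

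\section{Multiaffine Constrained Problems}\label{sec:problem}
We use the model of \cite{GGC}. Write $\XX=(x_0,\ldots,x_{N-1})$, and let the final block be $x_N=(Z_0,Z_1,Z_2)$, where any of the three parts may be absent. The problem is
$$
(P)\qquad\left\{
\begin{array}{rl}
\inf\limits_x & \phi(x)=F(\XX)+\sum_{i=0}^N f_i(x_i)\\[4pt]
& C(x)=\begin{bmatrix}C_1(x)\\ C_2(x)\end{bmatrix}=\begin{bmatrix}A_1(\XX,Z_0)+Q_1Z_1\\ A_2(\XX)+Q_2Z_2\end{bmatrix}=0,
\end{array}\right.
$$
where $f_N(x_N)=h(Z_0)+g_1(Z_0,Z_1)+g_2(Z_2)$ and $Q_1,Q_2$ are linear. The feasible set is $\Omega=\{x:C(x)=0\}$, and the multiplier is $w=(w_1,w_2)$. We regard $F$ as a function of $x$ when convenient.

Throughout, $F,A_1,A_2$ have locally Lipschitz derivatives, and $A_1$ is affine in $Z_0$. Multiaffine maps $A_1,A_2$ are the main case, but affinity in a block $x_i$ will be used only when that block is declared convex below.

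\begin{defi}
Distinct blocks $i$ and $j$ are \emph{neighbors} if $\nabla_jF$ or $\nabla_jC$ depends on $x_i$. The resulting graph on $\{0,\ldots,N\}$ is the \emph{interaction graph}.
\end{defi}

The relation is symmetric, because $i$ and $j$ fail to be neighbors exactly when all mixed differences of $(F,C)$ in $(x_i,x_j)$ vanish. If $F=0$ and $C$ is multiaffine, two blocks are neighbors when they occur in a common multilinear term. Merely occurring in the same equation does not make them neighbors, even though the penalty then couples them.

Fix a number $\rho_0>0$. We will take $\rho>\rho_0$.

\begin{defi}\label{def:blocks}
Block $i$ is \emph{convex} if $C$ is affine in $x_i$ and, for every $x$, the function
$$\Phi_{i,x}(u)=f_i(u)+F(u,x_{\neq i})+\frac{\rho_0}{2}\|C(u,x_{\neq i})\|^2$$
is convex. Otherwise it is \emph{nonconvex}. The \emph{gaps} of a convex block are the numbers
$$D=\Phi_{i,x}(u')-\Phi_{i,x}(u)-\la v,u'-u\ra,\qquad v\in\partial\Phi_{i,x}(u).$$
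A convex block is \emph{rigid} if for every $\epsilon>0$ there is $\eta>0$ such that $D<\eta$ implies $\|u'-u\|<\epsilon$. It is \emph{strongly rigid} if $D\geq m\|u'-u\|^2$ for some $m>0$. Here $\eta$ and $m$ are independent of $x,u,u',v$.
\end{defi}

\begin{defi}
An index $t\in\{0,\ldots,N+1\}$ is a \emph{clean cut} if no scalar component of $C$ depends both on a nonconvex block $i<t$ and on a nonconvex block $\ell\geq t$.
\end{defi}

Every cut is clean if no scalar constraint contains two nonconvex blocks.

\begin{defi}
A \emph{symmetry} is an invertible linear map $T$ that acts separately on each of $x_0,\ldots,x_{N-1},Z_0$, is the identity on $Z_1$ and $Z_2$, and leaves $F$, $C$, and every $f_i$ unchanged. We say that $\phi$ is \emph{coercive on $\Omega$ up to symmetry} if, for each $\alpha\in\RR$, there is a bounded set into which every $x\in\Omega$ with $\phi(x)\leq\alpha$ is mapped by some symmetry.
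\end{defi}

If $\{(x^k,w^k)\}$ is a run, then so is $\{(Tx^k,w^k)\}$. The two runs have the same values of $\Lag$ and $C$ after every block update.

\section{Examples of Applications}\label{sec:examples}

\subsection{Nonnegative Matrix Factorization}\label{sec:nmf}
Let $X$ have $r$ columns and $Y$ have $r$ rows, and consider
$$(\mathrm{NMF})\qquad \inf\ \Big\{\tfrac12\|Z-B\|^2 : XY-Z=0,\ X\geq0,\ Y\geq0\Big\},$$
with the sign constraints included in the objective. We allow three splittings:
\begin{enumerate}
\item the two blocks $Y$ and $(X,Z)$, as in \cite{Boyd,HCWSH};
\item the three blocks $X$, $Y$, and $Z$;
\item the columns $X_s$ of $X$ and the rows $Y_s$ of $Y$, in any fixed order, followed by $Z$.
\end{enumerate}
The third splitting has closed-form subproblems. In each case all blocks are convex and the interaction graph is a matching. No block containing a factor is rigid.

The objective is not coercive on $\Omega$, but it is so up to the symmetries $(X,Y)\mapsto(X\Lambda,\Lambda^{-1}Y)$, with $\Lambda$ positive and diagonal. Indeed, $0\leq X_sY_s\leq Z$ entrywise on the feasible set, so $\|X_s\|\|Y_s\|\leq\|Z\|$. We can scale $X_s$ and $Y_s$ to have equal norms if both are nonzero, and norms at most $1$ otherwise.

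\subsection{Dictionary Learning}
Let $S$ be the set of matrices with unit columns, and consider
$$\inf\ \Big\{\iota_S(X)+\|Y\|_1+\tfrac{\mu}{2}\|Z-B\|^2 : XY-Z=0\Big\}.$$
The objective is coercive. We may split $Y$ into rows or into single entries. The edges of the interaction graph form a star centered at $X$, which is the only nonconvex block. Our results apply when $X$ is updated first.

\subsection{Training Neural Networks}
In the formulation of \cite[Appendix~B]{GGC}, the only nonlinear constraint terms are the products $X_\ell a_{\ell-1}$ of weights and activations. With a regularizer that is separable over the layers, the interaction graph is a matching, and each scalar constraint contains at most one weight matrix. Our condition on the order then holds automatically, even for nonconvex regularizers such as the indicator function of a finite set of quantized weights.

\subsection{Tensor Factorization}
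The constraint $\sum_s a_s\otimes b_s\otimes c_s=Z$, with the three factor matrices as convex blocks, gives a triangle. Our results for a fixed order apply if the first factor is rigid. With a random order no factor needs to be rigid. For nonnegative factors and a least squares loss, coercivity up to symmetry follows as in Section~\ref{sec:nmf}.

\section{Main Results}\label{sec:main}

\subsection{Assumptions and Main Results}
Let $\sigma_i=\lambda_{++}(Q_i^TQ_i)$ for $i=1,2$.

\begin{asm}\label{asm1}
The following hold.
\begin{enumerate}
\item[(1a)] The functions $f_0,\ldots,f_{N-1}$ are proper and lower semicontinuous. For all $x\in\dom\phi$, all $w$, and all $i$, the function $\Lag(\cdot,x_{\neq i},w)$ attains its minimum.
\item[(1b)] $\Img(A_i)\subseteq\Img(Q_i)$ for $i=1,2$, and $Q_2$ is injective.
\item[(1c)] The function $h$ is proper, convex, and lower semicontinuous, $g_1$ is convex and $M_1$-Lipschitz differentiable, and $g_2$ is $M_2$-Lipschitz differentiable.
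\item[(1d)] $\phi$ is coercive on $\Omega$ up to symmetry.
\item[(1e)] $\rho>\rho_0\geq2\max\{M_1/\sigma_1,\,M_2/\sigma_2\}$.
\end{enumerate}
\end{asm}

The second assumption involves a set $\Rig$ of blocks, which may be empty.

\begin{asm}\label{asm2}
The blocks in $\Rig$ are rigid, and every $j\in\{0,\ldots,N\}$ satisfies at least one of the following.
\begin{enumerate}
\item[(2a)] Every neighbor $i<j$ of $j$ belongs to $\Rig$, and $j$ is a clean cut.
\item[(2b)] Every neighbor $\ell>j$ of $j$ belongs to $\Rig$, and $j+1$ is a clean cut.
\end{enumerate}
\end{asm}

When all cuts are clean, the requirement on the order reduces to
\begin{equation}\label{eq:G}\tag{G}
\text{the graph has no path } i - j - \ell \text{ with } i<j<\ell \text{ and } i,\ell\notin\Rig .
\end{equation}
We measure stationarity by
$$\res(x,w)=\inf_{p\in\Omega\cap\dom\phi}\Big\{\|p-x\|+\dist\big(0,\partial\phi(p)+\nabla C(p)^Tw\big)\Big\}.$$
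Thus $\res(x,w)<\epsilon$ implies that $x$ is within $\epsilon$ of an exactly feasible, $\epsilon$-stationary point.

\begin{thm}\label{thm:stat}
Suppose that Assumptions~\ref{asm1} and~\ref{asm2} hold. For every run, $\Lag^k$ has a finite limit $\Lag^*$, and there are symmetries $T_k$ such that, with $\bar x^k=T_kx^k$, the sequence $\{(\bar x^k,w^k)\}$ is bounded. If $\phi$ is coercive on $\Omega$, one may take $T_k=I$. For any such choice of $T_k$, the following hold.
\begin{enumerate}
\item[(a)] Every limit point $(x^*,w^*)$ of $\{(\bar x^k,w^k)\}$ satisfies $C(x^*)=0$, $\phi(x^*)=\Lag^*$, and
$$x_j^*\in\argmin_u\Lag(u,x^*_{\neq j},w^*)\qquad(0\leq j\leq N).$$
In particular, $x^*$ is a constrained stationary point with multiplier $w^*$.
\item[(b)] If the blocks in $\Rig$ are strongly rigid, then $\min_{k\leq K}\res(\bar x^k,w^k)=o(K^{-1/2})$.
\end{enumerate}
\end{thm}

In the next theorem, $\Theta$ is either $\Lag$ or the constrained objective $\phi+\iota_\Omega$. Accordingly, $\Gamma$ is the set of limit points of $\{(\bar x^k,w^k)\}$ or of $\{\bar x^k\}$. We call $g_1$ \emph{strongly convex in $Z_1$} if $g_1-m\|Z_1\|^2$ is convex for some $m>0$.

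\begin{thm}\label{thm:kl}
Suppose that Assumptions~\ref{asm1} and~\ref{asm2} hold, that the blocks in $\Rig$ are strongly rigid, and that $\Theta$ has the K-\L{} property at every point of $\Gamma$.
\begin{enumerate}
\item[(a)] The sequences $\{w^k\}$, $\{Z_2^k\}$, and $\{x_i^k\}$ for $i\in\Rig$ have finite length. So does $\{Z_1^k\}$ if $g_1$ is strongly convex in $Z_1$.
\item[(b)] Suppose also that all blocks are convex and that $g_1$ is strongly convex in $Z_1$. If, at one limit point of $\{\bar x^k\}$, the derivative of $C$ in $x_i$ (in $Z_0$, when $i=N$) is injective for every $i\notin\Rig$, then $\{x^k\}$ has finite length and converges to a constrained stationary point.
\item[(c)] Suppose that $\Theta$ has K-\L{} exponent $\theta$ on $\Gamma$. Let $\{y^k\}$ be any of the sequences shown to converge in (a) or (b), with limit $y^*$. If $\theta\in(\frac12,1)$, then
$$\Lag^k-\Lag^*=O\big(k^{-\frac{1}{2\theta-1}}\big),\qquad \|y^k-y^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$
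If $\theta=\frac12$, both quantities tend to zero at a geometric rate.
\end{enumerate}
For semialgebraic $\phi$ and $C$, an exponent $\theta\in[\frac12,1)$ always exists.
\end{thm}

Condition \eqref{eq:G} cannot be weakened.

\begin{thm}\label{thm:sharp}
Let $G$ be a graph on $\{0,\ldots,N\}$, and let $\Rig\subseteq\{0,\ldots,N\}$. Suppose that \eqref{eq:G} is violated by a path $i-j-\ell$. Then there is a semialgebraic multiaffine problem $(P)$ with the following properties.
\begin{enumerate}
\item[(a)] The objective is coercive on $\Omega$ and continuous on its domain, and Assumption~\ref{asm1} holds for all $\rho>\rho_0=2$. All blocks are convex, those in $\Rig$ are strongly rigid, and the interaction graph is a subgraph of $G$.
\item[(b)] For every $\rho>2$, there is a bounded run none of whose limit points is a constrained stationary point.
\item[(c)] If $\ell<N$, such runs start from every point of a nonempty set of pairs $(x^0,w^0)$ that is open relative to $\{x^0\in\dom\phi\}$, and every subproblem along these runs has a unique solution.
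\end{enumerate}
\end{thm}

\begin{cor}\label{cor:bip}
The blocks $x_0,\ldots,x_{N-1}$ can be ordered so that \eqref{eq:G} holds if and only if the blocks outside $\Rig$ induce a bipartite subgraph.
\end{cor}

Odd cycles are thus the only obstruction for convex blocks. Randomization removes this obstruction, together with the restriction on nonconvex blocks. We say that ADMM uses a \emph{random order} if each iteration updates $x_0,\ldots,x_{N-1}$ in a random permutation, followed by $x_N$ and $w$, and if each $j<N$ comes first with conditional probability at least $\pi>0$ given the past. Independent uniform permutations are an example. Minimizers are assumed to be chosen measurably.

\begin{thm}\label{thm:random}
Suppose that Assumption~\ref{asm1} holds and that ADMM uses a random order. Let $\Rig$ be the possibly empty set of strongly rigid blocks. With probability one, all conclusions of Theorem~\ref{thm:stat} hold, and those of Theorem~\ref{thm:kl} hold whenever $\Theta$ has a K-\L{} exponent on $\Gamma$. This proviso is automatic for semialgebraic problems.
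\end{thm}

Finally, we record the consequence for the first example.

\begin{cor}\label{cor:nmf}
Apply ADMM with $\rho>2$ to $(\mathrm{NMF})$, using any splitting from Section~\ref{sec:nmf} and any starting point with $X^0,Y^0\geq0$. Then the multipliers converge, and $X^kY^k$ and $Z^k$ converge to $X^*Y^*$, where $(X^*,Y^*)$ is a KKT point of $\min_{X,Y\geq0}\frac12\|XY-B\|^2$. The errors are $O(k^{-\nu})$ for some $\nu>0$. If the limit has rank $r$, then $(X^k,Y^k)$ itself converges to a KKT point.
\end{cor}

\subsection{Discussion of Assumptions}

\subsubsection{Comparison with \cite{GGC}}
Assumption~2 of \cite{GGC} implies both of our assumptions for large $\rho_0$ and $\rho$, with $\Rig=\{1,\ldots,N\}$. Indeed, their condition A2.2(1) makes a block rigid, and A2.2(2) makes it strongly rigid once $\rho_0$ is large. A gap of the final block is at least the sum of the gaps of $h$ and $g_1$, plus $\frac{M_2}{2}\|\Delta Z_2\|^2+\frac{\rho_0}{2}\|\Delta C_1\|^2$, where $\Delta$ denotes the change between the two points. Since they assume that $g_1$ is strongly convex in $Z_1$, this block is rigid under A2.3(1) and strongly rigid under A2.3(2) or A2.3(3). Only block $0$ can be nonconvex, so every block satisfies (2b).

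Hence Theorem~\ref{thm:stat}, with Remark~\ref{rmk:subgrad}, contains \cite[Theorem~4.3]{GGC}. Theorem~\ref{thm:kl}(a) with $\Rig=\{0,\ldots,N\}$ contains \cite[Theorem~4.5]{GGC}. The sufficient penalty in \cite[Remark~4.2]{GGC} grows quadratically with the condition number of $g_1$, whereas (1e) does not involve it. We do not claim that the constant in (1e) is optimal.

\subsubsection{The range condition}
We retain (1b). The example in \cite[Theorem~4.6]{GGC} shows that the inclusion of images cannot simply be removed.

\subsubsection{Nonconvex blocks}
If $N=2$ and $Z_0$ is absent, then Assumption~\ref{asm2} always holds with $\Rig=\emptyset$: block $0$ satisfies (2a), and blocks $1$ and $2$ satisfy (2b). Two arbitrary lower semicontinuous terms, coupled by a nonlinear constraint, are therefore covered.

With more blocks, the requirement of clean cuts cannot be deleted from Theorem~\ref{thm:stat}. Given $\rho>2$, consider
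$$\inf\ \Big\{\iota_{\{\pm1\}}(x_0)+\tfrac12x_1^2+\iota_{\{\pm1\}}(x_2)+\tfrac12(z-\tfrac1\rho)^2:\ \tfrac1\rho x_0x_2+x_1-z=0\Big\}.$$
The graph has one edge, so \eqref{eq:G} holds. The sequence $x_0^k=x_2^k=(-1)^k$, $x_1^k=1$, $z^k=1+1/\rho$, $w^k=1$ is a run. To see this, note that changing the sign of $x_0$ gives $C=-2/\rho$ and leaves $\Lag$ unchanged. At that moment $x_1+w+\rho C=0$, and changing the sign of $x_2$ then restores $C=0$. Stationarity at the iterates would require both $w=1$ and $x_1+w=0$, which is impossible. We do not claim that the clean cut requirement is necessary for every arrangement of nonconvex blocks.

\subsubsection{Blocks outside $\Rig$}
Theorem~\ref{thm:kl}(a) cannot be extended to all blocks. Remark~\ref{rmk:osc} gives a run that satisfies its hypotheses, has unique subproblem solutions, and has a coordinate equal to $(-1)^{k-1}$. Such a run violates the sufficient decrease hypothesis of the abstract convergence theorem in \cite{ABS}.

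\section{Preliminaries}\label{sec:prelim}

\subsection{Subgradients and Smoothness}
We use three facts about regular subgradients \cite[8.8, 10.1, 10.5]{RW}. Zero is a regular subgradient at a local minimizer. Adding a smooth function shifts $\hpartial$ by its gradient. For a separable sum, $\hpartial$ is the product of the individual sets. For $p\in\Omega\cap\dom\phi$, it follows that
\begin{equation}\label{eq:subgrad}
v\in\hpartial_x\Lag(p,w)=\hpartial\phi(p)+\nabla C(p)^Tw\quad\Longrightarrow\quad (v,0)\in\hpartial\Lag(p,w)\ \text{ and }\ v\in\hpartial(\phi+\iota_\Omega)(p).
\end{equation}
The last inclusion holds because $\phi+\iota_\Omega\geq\Lag(\cdot,w)$, with equality at $p$.

If $g$ is $M$-Lipschitz differentiable, then $g(y')-g(y)-\la\nabla g(y),y'-y\ra$ has absolute value at most $\frac M2\|y'-y\|^2$. If $g$ is also convex, this quantity is at least $\frac1{2M}\|\nabla g(y')-\nabla g(y)\|^2$ \cite[Theorem~2.1.5]{Nes}. Finally, for $y\in\Img(Q_i)$,
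\begin{equation}\label{eq:range}
\|y\|^2\leq\sigma_i^{-1}\|Q_i^Ty\|^2,\qquad Q_iQ_i^\dagger y=y,\qquad\|Q_i^\dagger y\|^2\leq\sigma_i^{-1}\|y\|^2 .
\end{equation}

\subsection{K-\L{} Functions}
A proper lower semicontinuous function $\Theta$ has the \emph{K-\L{} property} at $y^*$ if there are $\eta>0$, a neighborhood $U$ of $y^*$, and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\varphi'(\Theta(y)-\Theta(y^*))\,\dist(0,\partial\Theta(y))\geq1\quad\text{for }y\in U\text{ with }0<\Theta(y)-\Theta(y^*)<\eta .
\end{equation}
It has \emph{exponent} $\theta$ if one can take $\varphi(t)=ct^{1-\theta}$. Semialgebraic functions have an exponent $\theta<1$ at every point of $\dom\partial\Theta$ \cite[Section~4.3]{ABRS}.

Suppose that $\Theta$ is constant on a compact set $\Gamma$ and has the K-\L{} property at each of its points. Then \eqref{eq:KL} holds with a single $\varphi$ and $\eta$ on a neighborhood of $\Gamma$ \cite[Lemma~6]{BST}. If there is an exponent at each point, a finite covering shows that one can take $\varphi(t)=ct^{1-\theta}$ with a common $\theta\in[\frac12,1)$.

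The following variant of an argument in \cite{AB} is proved in Appendix~\ref{apdx:seq}.

\begin{lma}\label{lma:seq}
Let $\{e_k\}$ be nonincreasing with limit $0$, and let $\theta\in[\frac12,1)$. Suppose that $e_k^{2\theta}\leq c(e_{k-2}-e_{k+1})$ for all $k$ in a set of positive lower density. If $\theta>\frac12$, then
$$e_k=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\sum_{l\geq k}\sqrt{e_l-e_{l+1}}=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$
If $\theta=\frac12$, both quantities tend to zero at a geometric rate.
\end{lma}

\section{General Properties of ADMM}\label{sec:general}
In this section only Assumption~\ref{asm1} is in force. The blocks $x_0,\ldots,x_{N-1}$ may be updated in a different order in each iteration, with $x_N$ always last.

\subsection{Descent and Boundedness}
The two lemmas here refine estimates in \cite[Sections~6 and~7]{GGC}. Let $a_i^k\geq0$ be the decrease of $\Lag$, and $\Delta_i^kC$ the change in $C$, caused by updating block $i$ in iteration $k$. Put $d_k=\Lag^k-\Lag^{k+1}$.

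\begin{lma}\label{lma:descent}
The final block is convex, and for $k\geq1$,
\begin{equation}\label{eq:descent}
d_k\geq\Big(1-\frac{\rho_0}{\rho}\Big)\sum_{i=0}^Na_i^k .
\end{equation}
Moreover, each of the following is at most $c\sqrt{d_k}$, where $c$ does not depend on the run:
\begin{enumerate}
\item[(i)] $\|w^{k+1}-w^k\|$, $\|C(x^{k+1})\|$, and $\|Z_2^{k+1}-Z_2^k\|$;
\item[(ii)] $\|\Delta_i^kC\|$, for every convex block $i$;
\item[(iii)] $\|x_i^{k+1}-x_i^k\|$, for every strongly rigid block $i$;
\item[(iv)] $\|Z_1^{k+1}-Z_1^k\|$, if $g_1$ is strongly convex in $Z_1$.
\end{enumerate}
For a rigid block, $\|x_i^{k+1}-x_i^k\|$ tends to zero with $d_k$, uniformly over all runs.
\end{lma}
\begin{proof}
The subproblem of a convex block minimizes $\Phi_{i,x}$ plus the quadratic function $\la w^k,C\ra+\frac{\rho-\rho_0}2\|C\|^2$. At the minimizer, the negative gradient of this quadratic is a subgradient of $\Phi_{i,x}$. Expanding the quadratic there gives
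\begin{equation}\label{eq:gap}
a_i^k=D_i^k+\frac{\rho-\rho_0}{2}\|\Delta_i^kC\|^2,
\end{equation}
where $D_i^k\geq0$ is a gap with $u=x_i^{k+1}$ and $u'=x_i^k$.

The final block is convex because $Q_2$ is injective and $\rho_0\sigma_2\geq2M_2$. Its optimality conditions in $Z_1,Z_2$, together with the multiplier update, give
\begin{equation}\label{eq:dual}
Q_1^Tw_1^k=-\nabla_{Z_1}g_1(Z_0^k,Z_1^k),\qquad Q_2^Tw_2^k=-\nabla g_2(Z_2^k)\qquad(k\geq1).
\end{equation}
Let $\Delta$ denote the change from iterate $k$ to iterate $k+1$. The gap $D_N^k$ is the sum of the corresponding gaps of $h,g_1,g_2$ and of $\frac{\rho_0}2\|\Delta_N^kC\|^2$. The last term is at least $M_2\|\Delta Z_2\|^2$. Therefore
\begin{equation}\label{eq:last}
D_N^k\geq\frac{\|\Delta\nabla g_1\|^2}{2M_1}+\frac{M_2}2\|\Delta Z_2\|^2\geq\sum_{i=1}^2\frac{\|Q_i^T\Delta w_i\|^2}{2M_i}\geq\frac{\|\Delta w\|^2}{\rho_0}.
\end{equation}
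Here we used \eqref{eq:dual}, then \eqref{eq:range} with $\Delta w_i=\rho C_i(x^{k+1})\in\Img(Q_i)$. The multiplier update increases $\Lag$ by $\|\Delta w\|^2/\rho\leq(\rho_0/\rho)a_N^k$, which proves \eqref{eq:descent}.

Items (i)--(iii) and the last assertion follow from \eqref{eq:descent}, \eqref{eq:gap}, and \eqref{eq:last}. For (iv), bound the gap of $g_1$ below by $m\|\Delta Z_1\|^2$ instead.
\end{proof}

\begin{lma}\label{lma:bounded}
The sequence $\{\Lag^k\}_{k\geq1}$ decreases to a finite limit $\Lag^*$. There are symmetries $T_k$ such that $\{(T_kx^k,w^k)\}$ is bounded. If $\phi$ is coercive on $\Omega$, one may take $T_k=I$.
\end{lma}
\begin{proof}
For $k\geq1$, obtain $\hat x^k$ from $x^k$ by replacing $Z_i^k$ with $Z_i^k-Q_i^\dagger C_i(x^k)$ for $i=1,2$. Then $\hat x^k\in\Omega$. By \eqref{eq:dual} and \eqref{eq:range}, this replacement increases $g_i$ by at most
$$\la Q_i^Tw_i^k,Q_i^\dagger C_i(x^k)\ra+\frac{M_i}{2\sigma_i}\|C_i(x^k)\|^2\leq\la w_i^k,C_i(x^k)\ra+\frac\rho4\|C_i(x^k)\|^2 .$$
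Hence
\begin{equation}\label{eq:lower}
\phi(\hat x^k)+\frac\rho4\|C(x^k)\|^2\leq\Lag^k\leq\Lag^1 .
\end{equation}
By (1d), we can choose $T_k$ so that $\{T_k\hat x^k\}$ is bounded, with $T_k=I$ in the coercive case. Lower semicontinuity shows that $\phi(\hat x^k)=\phi(T_k\hat x^k)$ is bounded below. By \eqref{eq:lower}, $\Lag^k$ and $C(x^k)$ are bounded. Since symmetries fix $Z_1$ and $Z_2$, the sequence $T_kx^k=T_k\hat x^k+(x^k-\hat x^k)$ is bounded.

Applying \eqref{eq:dual} to the image of the run under $T_k$ shows that $Q_i^Tw_i^k$ is bounded. As $w_i^k-w_i^0\in\Img(Q_i)$, boundedness of $w^k$ follows from \eqref{eq:range}.
\end{proof}

From now on, fix any symmetries for which $\bar x^k=T_kx^k$ is bounded. For $k\geq3$, put
$$e_k=\Lag^k-\Lag^*,\qquad\delta_k=(d_{k-2}+d_{k-1}+d_k)^{1/2}=(\Lag^{k-2}-\Lag^{k+1})^{1/2}.$$
Then $\sum_k\delta_k^2<\infty$.

\subsection{Approximate Blockwise Minimality}
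The following property takes the place of sufficient decrease. It involves only the current iterate and says nothing about the distance to the next one.

\begin{defi}\label{def:defect}
A sequence $\eps_k\geq\delta_k$ with $\eps_k\to0$ is a \emph{defect sequence} if, for every $R>0$, there is $c$ such that
\begin{equation}\label{eq:defect}
\Lag(u,\bar x^k_{\neq j},w^k)\geq\Lag^k-c\,\eps_k\|u-\bar x_j^k\|-c\,\eps_k^2
\end{equation}
for all $k\geq3$, all $j$, and all $u$ with $\|u-\bar x_j^k\|\leq R$.
\end{defi}

Write $H(x,w)=F(x)+\la w,C(x)\ra+\frac\rho2\|C(x)\|^2$, so that $\Lag=H+\sum_jf_j$. The gradient of $H$ is Lipschitz on bounded sets.

\begin{lma}\label{lma:limit}
If a defect sequence exists, then the conclusions of Theorem~\ref{thm:stat}(a) hold.
\end{lma}
\begin{proof}
Pass to a subsequence converging to $(x^*,w^*)$. Lemma~\ref{lma:descent}(i) gives $C(x^*)=0$. For fixed $u\in\dom f_j$, inequality \eqref{eq:defect} gives
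$$\limsup f_j(\bar x_j^k)+H(x^*,w^*)\leq f_j(u)+H(u,x^*_{\neq j},w^*).$$
By lower semicontinuity, $f_j(x_j^*)$ is finite and $x_j^*$ minimizes the right-hand side. Taking $u=x_j^*$ shows that $f_j(\bar x_j^k)\to f_j(x_j^*)$, so $\phi(x^*)=\Lag^*$. Finally, $-\nabla_jH(x^*,w^*)\in\hpartial f_j(x_j^*)$ for every $j$. Thus $0\in\hpartial\phi(x^*)+\nabla C(x^*)^Tw^*$.
\end{proof}

The iterate $\bar x^k$ need not have a small subgradient. We next construct a nearby feasible point that does, and whose objective value agrees with $\Lag^k$ to second order.

\begin{lma}\label{lma:near}
Let $\{\eps_k\}$ be a defect sequence. For all large $k$, there are $p^k\in\Omega\cap\dom\phi$ and $v^k\in\hpartial\phi(p^k)+\nabla C(p^k)^Tw^k$ with
$$\|p^k-\bar x^k\|\leq c\,\eps_k,\qquad\|v^k\|\leq c\,\eps_k,\qquad|\phi(p^k)-\Lag^k|\leq c\,\eps_k^2 .$$
\end{lma}
\begin{proof}
Write $x,w,\eps$ for $\bar x^k,w^k,\eps_k$. For each $j$, lower semicontinuity allows us to choose
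$$q_j\in\argmin\big\{\Lag(u,x_{\neq j},w)+\|u-x_j\|^2:\ \|u-x_j\|\leq1\big\}.$$
Comparing with $u=x_j$ and using \eqref{eq:defect}, we obtain
\begin{equation}\label{eq:q}
\|q_j-x_j\|^2\leq\Lag^k-\Lag(q_j,x_{\neq j},w)\leq c\eps\|q_j-x_j\|+c\eps^2 .
\end{equation}
Hence $\|q_j-x_j\|=O(\eps)$, and the middle term of \eqref{eq:q} is $O(\eps^2)$. For large $k$ the ball constraint is inactive, so
$$-\nabla_jH(q_j,x_{\neq j},w)-2(q_j-x_j)\in\hpartial f_j(q_j).$$
Put $q=(q_0,\ldots,q_N)$. Since $\nabla H$ is Lipschitz on bounded sets, there is $v\in\hpartial_x\Lag(q,w)$ with $\|v\|=O(\eps)$. Expanding $H$ at $x$ also gives
$$\Lag(q,w)-\Lag^k=\sum_j\big[\Lag(q_j,x_{\neq j},w)-\Lag^k\big]+O(\|q-x\|^2)=O(\eps^2).$$

It remains to restore feasibility. We have $\|C(x)\|=O(\delta_k)$, and hence $\|C(q)\|=O(\eps)$. Obtain $p$ by subtracting $Q_i^\dagger C_i(q)$ from the $Z_i$-component of $q$, for $i=1,2$. Then $p\in\Omega$ and $\|p-q\|=O(\eps)$.

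The function $\Lag(\cdot,w)$ is the sum of $S=H(\cdot,w)+g_1+g_2$ and a function independent of $(Z_1,Z_2)$. Consequently
$$v^k:=v+\nabla S(p)-\nabla S(q)\in\hpartial_x\Lag(p,w),\qquad\|v^k\|=O(\eps).$$
For the same reason, the $(Z_1,Z_2)$-component of $v$ equals that of $\nabla S(q)$. Therefore
$$\Lag(p,w)-\Lag(q,w)=\la v,p-q\ra+O(\|p-q\|^2)=O(\eps^2).$$
Since $\Lag(p,w)=\phi(p)$, we may take $p^k=p$.
\end{proof}

\begin{lma}\label{lma:klrun}
Let $\{\eps_k\}$ be a defect sequence, and let $\Theta$ have the K-\L{} property on $\Gamma$. There is an increasing concave function $\chi$ with $\chi(0)=0$, differentiable at small positive arguments, such that
$$\chi'(e_k)\,\eps_k\geq1\qquad\text{for all large }k\text{ with }e_k>0 .$$
If $\Theta$ has exponent $\theta\in[\frac12,1)$ on $\Gamma$, then $e_k^\theta=O(\eps_k)$. Such an exponent exists if $\phi$ and $C$ are semialgebraic.
\end{lma}
\begin{proof}
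The set $\Gamma$ is compact. By Lemma~\ref{lma:limit} and \eqref{eq:subgrad}, we have $\Theta=\Lag^*$ and $0\in\partial\Theta$ on $\Gamma$. So \eqref{eq:KL} holds near $\Gamma$ with a single $\varphi$, which can be taken to be a power in the semialgebraic case.

Let $y^k$ be $(p^k,w^k)$ or $p^k$, according to the choice of $\Theta$. Lemma~\ref{lma:near} and \eqref{eq:subgrad} give
$$\dist(y^k,\Gamma)\to0,\qquad\dist(0,\partial\Theta(y^k))\leq c\eps_k,\qquad|\Theta(y^k)-\Lag^k|\leq c\eps_k^2 .$$
If $0<e_k\leq2c\eps_k^2$, then $\sqrt{2c/e_k}\,\eps_k\geq1$. If $e_k>2c\eps_k^2$, then $\Theta(y^k)-\Lag^*$ lies in $[e_k/2,3e_k/2]$. For large $k$, inequality \eqref{eq:KL} and concavity then give $c\varphi'(e_k/2)\eps_k\geq1$. Both cases are covered by
$$\chi(t)=2c\,\varphi(t/2)+2\sqrt{2ct}.$$
With exponent $\theta\geq\frac12$, we have $\chi'(t)=O(t^{-\theta})$ as $t\to0$.
\end{proof}

\section{Convergence Analysis of Multiaffine ADMM}\label{sec:convergence}

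\subsection{Proof of Theorem~\ref{thm:stat}}
We return to the fixed order $0,\ldots,N$ and denote the intermediate points by
$$x^{k,t}=(x_0^{k+1},\ldots,x_{t-1}^{k+1},x_t^k,\ldots,x_N^k),\qquad0\leq t\leq N+1 .$$
These points can be far from $x^k$. However, the subproblem of a block depends on the other blocks only through the residual $C$ and through its neighbors. Clean cuts control the residual, and rigidity controls the neighbors.

\begin{lma}\label{lma:cut}
If $t$ is a clean cut and $k\geq2$, then $\|C(x^{k,t})\|\leq c\,(d_{k-1}+d_k)^{1/2}$.
\end{lma}
\begin{proof}
Consider one scalar component of $C$. If it depends on no nonconvex block $i<t$, then its values at $x^{k,t}$ and $x^k$ differ by at most $\sum_{i\text{ convex}}\|\Delta_i^kC\|$. Otherwise it depends on no nonconvex block $\ell\geq t$, and its values at $x^{k,t}$ and $x^{k+1}$ differ by at most the same sum. Now apply Lemma~\ref{lma:descent}(i) and (ii).
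\end{proof}

\begin{lma}\label{lma:key}
Under Assumptions~\ref{asm1} and~\ref{asm2},
$$\eps_k=\delta_k+\sum_{i\in\Rig}\Big(\|(T_kx^{k+1}-T_kx^k)_i\|+\|(T_kx^k-T_kx^{k-1})_i\|\Big)$$
is a defect sequence. If the blocks in $\Rig$ are strongly rigid, then $\eps_k=O(\delta_k)$.
\end{lma}
\begin{proof}
The image of the run under $T_k$ is a run with the same decreases, and Lemma~\ref{lma:descent} is uniform over runs. Hence $\eps_k\to0$, and $\eps_k=O(\delta_k)$ in the strongly rigid case.

Fix $k\geq3$, and replace the whole run by its image under $T_k$, so that $x^k=\bar x^k$. Fix a block $j$, and choose
$$(y,\omega,a)=\begin{cases}(x^{k,j},\,w^k,\,a_j^k)&\text{if (2a) holds for }j,\\ (x^{k-1,j+1},\,w^{k-1},\,0)&\text{otherwise.}\end{cases}$$
In the first case $y$ is the point just before the next update of block $j$. In the second, (2b) holds, and $y$ is the point just after its last update. In both cases $y_j=x_j^k$, and exact minimization gives
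\begin{equation}\label{eq:aty}
\Lag(u,y_{\neq j},\omega)-\Lag(y,\omega)\geq-a\geq-c\delta_k^2\qquad\text{for all }u .
\end{equation}
By Lemmas~\ref{lma:descent} and~\ref{lma:cut},
\begin{equation}\label{eq:small}
\|\omega-w^k\|+\|C(y)\|+\|C(x^k)\|\leq c\delta_k .
\end{equation}

For a point $z$ with $z_j=x_j^k$, define the increments
$$E_z(u)=C(u,z_{\neq j})-C(z),\qquad V_z(u)=F(u,z_{\neq j})-F(z).$$
For $z\in\dom\phi$ and any multiplier $\lambda$,
\begin{equation}\label{eq:increment}
\Lag(u,z_{\neq j},\lambda)-\Lag(z,\lambda)=f_j(u)-f_j(x_j^k)+V_z(u)+\la\lambda+\rho C(z),E_z(u)\ra+\frac\rho2\|E_z(u)\|^2 .
\end{equation}
The increments are integrals of $\nabla_jC$ and $\nabla_jF$ along the segment from $x_j^k$ to $u$. They therefore depend on $z_{\neq j}$ only through the neighbors of $j$.

Let $y'$ agree with $y$ on the neighbors of $j$ and with $x^k$ elsewhere. Then $E_y=E_{y'}$ and $V_y=V_{y'}$. In case (2a), $y$ differs from $x^k$ only in blocks before $j$; in case (2b), only in blocks after $j$. In either case the neighbors among those blocks belong to $\Rig$. Thus $\|y'-x^k\|\leq\eps_k$. In particular, $y'$ and $x^k$ lie in a bounded set independent of $k$, although $y$ need not.

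For $\|u-x_j^k\|\leq R$, local Lipschitz continuity of the derivatives now gives
\begin{align*}
\|E_y(u)\|+\|E_{x^k}(u)\|&\leq c\|u-x_j^k\|,\\
\|E_y(u)-E_{x^k}(u)\|+|V_y(u)-V_{x^k}(u)|&\leq c\,\eps_k\|u-x_j^k\| .
\end{align*}
Combine these bounds with \eqref{eq:small} and the boundedness of $w^k$. For $u\in\dom f_j$, the values of \eqref{eq:increment} at $(z,\lambda)=(y,\omega)$ and at $(z,\lambda)=(x^k,w^k)$ differ by at most $c\eps_k\|u-x_j^k\|$. Together with \eqref{eq:aty}, this proves \eqref{eq:defect}, which is trivial for $u\notin\dom f_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Lemma~\ref{lma:bounded} gives the initial assertions. Lemmas~\ref{lma:key} and~\ref{lma:limit} give (a). In the setting of (b), Lemmas~\ref{lma:key} and~\ref{lma:near} give $\res(\bar x^k,w^k)=O(\delta_k)$ for large $k$. The claim follows from
$$\frac K2\min_{K/2\leq k\leq K}\delta_k^2\leq\sum_{k\geq K/2}\delta_k^2\to0 .$$
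\end{proof}

\begin{rmk}\label{rmk:subgrad}
If every block satisfies (2b), then the iterates themselves have small subgradients. Use the second choice of $(y,\omega,a)$ for every $j$. Optimality of $y_j$ gives
$$-\nabla_jF(y')-\nabla_jC(y')^T(\omega+\rho C(y))\in\hpartial f_j(\bar x_j^k),$$
and hence $\dist(0,\partial\Lag(\bar x^k,w^k))=O(\eps_k)$.
\end{rmk}

\subsection{Proof of Theorem~\ref{thm:kl}}
\begin{proof}
Put $s_k=\sqrt{d_k}$. We first show that
\begin{equation}\label{eq:summable}
\sum_ks_k<\infty .
\end{equation}
This is clear if some $e_k$ vanishes. Otherwise, Lemmas~\ref{lma:key} and~\ref{lma:klrun} give $\chi'(e_k)\delta_k\geq1$ for all $k\geq K$, after multiplying $\chi$ by a constant. By concavity, $d_k\leq\delta_k(\chi(e_k)-\chi(e_{k+1}))$. Using $\sqrt{ab}\leq a/6+3b/2$, we obtain
$$s_k\leq\tfrac16(s_{k-2}+s_{k-1}+s_k)+\tfrac32\big(\chi(e_k)-\chi(e_{k+1})\big).$$
Summing from $K$ to $n$ and rearranging gives $\sum_{k=K}^ns_k\leq s_{K-2}+s_{K-1}+3\chi(e_K)$. This proves \eqref{eq:summable}, and (a) follows from Lemma~\ref{lma:descent}.

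For (b), let $x^*$ be the given limit point. Choose a ball of radius $R$ about $x^*$ on which the specified derivatives have smallest singular values bounded away from zero. We claim that, in any symmetric image of the run, a block update in iteration $k$ that starts in this ball has length at most $cs_k$, with $c$ independent of the symmetry. For $i\in\Rig$, this is Lemma~\ref{lma:descent}(iii). For the other blocks $i<N$, it follows from (ii), since $\Delta_i^kC=\nabla_iC\,(x_i^{k+1}-x_i^k)$. For $i=N$, items (i) and (iv) bound the steps in $Z_2$ and $Z_1$, and (ii) then bounds the step in $Z_0$.

Choose $K$ with $\|\bar x^K-x^*\|+c(N+1)\sum_{k\geq K}s_k<R$. By induction over block updates, the run $\{T_Kx^k\}_{k\geq K}$ stays in the ball and has steps of size $O(s_k)$. Applying the fixed map $T_K^{-1}$ gives $\|x^{k+1}-x^k\|=O(s_k)$. The limit is stationary by Theorem~\ref{thm:stat}(a), now applied with $T_k=I$.

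For (c), Lemmas~\ref{lma:key} and~\ref{lma:klrun} give $e_k^{2\theta}\leq c\delta_k^2=c(e_{k-2}-e_{k+1})$ for large $k$. In (a) and (b) we showed that $\|y^k-y^*\|\leq c\sum_{l\geq k}s_l$ for large $k$. Lemma~\ref{lma:seq} yields the rates. The final assertion is part of Lemma~\ref{lma:klrun}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{proof}
The results of Section~\ref{sec:general} hold on every sample path. Let $\FF_k$ be the history up to and including $(x^k,w^k)$, and define
$$\gamma_k=\max_{j<N}\Big\{\Lag^k-\min_u\Lag(u,x^k_{\neq j},w^k)\Big\}.$$
This quantity is invariant under symmetries. It is $\FF_k$-measurable, since $\inf_u\{f_j(u)+H(u,x_{\neq j},w)\}$ is upper semicontinuous in $(x,w)$. Call iteration $k$ \emph{successful} if the least index attaining the maximum is updated first. This event has conditional probability at least $\pi$. On it, \eqref{eq:descent} gives
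\begin{equation}\label{eq:success}
(1-\rho_0/\rho)\gamma_k\leq d_k .
\end{equation}

Fix a rational $\eta>0$. By the conditional Borel--Cantelli lemma \cite[12.15]{Wil}, almost surely, if $\gamma_k>\eta$ infinitely often, then infinitely many of those iterations are successful. That would contradict \eqref{eq:success} and $d_k\to0$. Hence $\gamma_k\to0$ almost surely. By the strong law for bounded martingale differences, the successful iterations also have lower density at least $\pi$ almost surely. Fix a sample path with both properties.

We claim that $\eps_k=\delta_k+\sqrt{\gamma_k}$ is a defect sequence, for any choice of $T_k$ with $\bar x^k$ bounded. For $j<N$, inequality \eqref{eq:defect} follows from the definition of $\gamma_k$. For $j=N$, the point $\bar x_N^k$ minimizes $\Lag(\cdot,\bar x^k_{\neq N},w^{k-1})$. Thus, for $\|u-\bar x_N^k\|\leq R$,
$$\Lag(u,\bar x^k_{\neq N},w^k)-\Lag^k\geq\la w^k-w^{k-1},C(u,\bar x^k_{\neq N})-C(\bar x^k)\ra\geq-c\delta_k\|u-\bar x_N^k\| .$$
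This proves the claim. Lemma~\ref{lma:limit} gives the conclusions of Theorem~\ref{thm:stat}(a).

At successful iterations, \eqref{eq:success} gives $\eps_k=O(\delta_k)$. For large $K$, at least $\pi K/2$ of them lie in $[\pi K/4,K]$. Since $\sum_{k\geq\pi K/4}\delta_k^2\to0$, Lemma~\ref{lma:near} gives the conclusion of Theorem~\ref{thm:stat}(b).

Finally, if $\Theta$ has exponent $\theta$ on $\Gamma$, Lemma~\ref{lma:klrun} gives $e_k^{2\theta}\leq c(e_{k-2}-e_{k+1})$ at all large successful iterations. Lemma~\ref{lma:seq} yields \eqref{eq:summable} and the bounds on $e_k$ and $\sum_{l\geq k}s_l$. The deduction of Theorem~\ref{thm:kl}(a)--(c) from these facts did not use the update order.
\end{proof}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:bip}]
Suppose that the blocks outside $\Rig$ split into independent sets $V_1$ and $V_2$, labeled so that $N\notin V_1$. Update $\Rig\setminus\{N\}$ first, then $V_1$, then $V_2\setminus\{N\}$, and finally $N$. A block in the first two groups has no earlier neighbor outside $\Rig$. Each remaining block has no later neighbor outside $\Rig$. So \eqref{eq:G} holds.

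Conversely, assume \eqref{eq:G}. Color each block outside $\Rig$ according to whether it has an earlier neighbor outside $\Rig$. If $i<\ell$ are neighbors outside $\Rig$, then $\ell$ has such a neighbor and, by \eqref{eq:G}, $i$ does not. The coloring is therefore proper.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nmf}]
Take $Z_1=Z$ and $g_1=\frac12\|Z-B\|^2$, with $Z_0=X$ in the first splitting. Then $M_1=\sigma_1=1$, so we may take $\rho_0=2$. Each subproblem minimizes a convex quadratic that is bounded below over a polyhedron, and so attains its minimum. Condition (1d) was checked in Section~\ref{sec:nmf}. A matching satisfies \eqref{eq:G} with $\Rig=\emptyset$, and the problem is semialgebraic.

Theorem~\ref{thm:kl} gives convergence of $Z^k$ and $w^k$ at a polynomial rate. The same holds for $X^kY^k=Z^k+(w^k-w^{k-1})/\rho$. By Theorem~\ref{thm:stat}, a limit point of the rescaled iterates is stationary. Stationarity in $Z$ gives $w^*=X^*Y^*-B$, and stationarity in the factors is then the stated KKT condition. If $X^*Y^*$ has rank $r$, both factors have rank $r$, and Theorem~\ref{thm:kl}(b) applies.
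\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} H.~Attouch and J.~Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009).
\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran, \emph{Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-\L{}ojasiewicz inequality}, Math. Oper. Res., 35 (2010).
\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013).
\bibitem{Beck} A.~Beck, \emph{On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes}, SIAM J. Optim., 25 (2015).
\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014).
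\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, \emph{Distributed optimization and statistical learning via the alternating direction method of multipliers}, Found. Trends Mach. Learn., 3 (2011).
\bibitem{CCEK} Y.~Chao, M.~Ciebielski, J.~Etesami, and M.~Khadiv, \emph{Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem}, arXiv:2603.11919 (2026).
\bibitem{CHLZ} B.~Chen, S.~He, Z.~Li, and S.~Zhang, \emph{Maximum block improvement and polynomial optimization}, SIAM J. Optim., 22 (2012).
\bibitem{CHYY} C.~Chen, B.~He, Y.~Ye, and X.~Yuan, \emph{The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent}, Math. Program., 155 (2016).
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, \emph{Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria}, Math. Program., 185 (2021).
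\bibitem{GM76} D.~Gabay and B.~Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976).
\bibitem{GGC} W.~Gao, D.~Goldfarb, and F.~E. Curtis, \emph{ADMM for multiaffine constrained optimization}, Optim. Methods Softw., 35 (2020); arXiv:1802.09592. Numbering refers to the version of October 2019.
\bibitem{GS} L.~Grippo and M.~Sciandrone, \emph{On the convergence of the block nonlinear Gauss--Seidel method under convex constraints}, Oper. Res. Lett., 26 (2000).
\bibitem{HCWSH} D.~Hajinezhad, T.-H. Chang, X.~Wang, Q.~Shi, and M.~Hong, \emph{Nonnegative matrix factorization using ADMM: algorithm and convergence analysis}, Proc. IEEE ICASSP (2016).
\bibitem{HP} L.~T.~K. Hien and D.~Papadimitriou, \emph{Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints}, arXiv:2201.07657 (2022).
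\bibitem{HLR} M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, \emph{Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems}, SIAM J. Optim., 26 (2016).
\bibitem{HWRL} M.~Hong, X.~Wang, M.~Razaviyayn, and Z.-Q. Luo, \emph{Iteration complexity analysis of block coordinate descent methods}, Math. Program., 163 (2017).
\bibitem{LP} G.~Li and T.~K. Pong, \emph{Global convergence of splitting methods for nonconvex composite optimization}, SIAM J. Optim., 25 (2015).
\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen, and S.~Ma, \emph{Fixed-parameter ADMM for nonconvex nonsmooth optimization}, arXiv:2612.33172 (2026).
\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{Powell} M.~J.~D. Powell, \emph{On search directions for minimization algorithms}, Math. Program., 4 (1973).
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
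\bibitem{SLY} R.~Sun, Z.-Q. Luo, and Y.~Ye, \emph{On the efficiency of random permutation for ADMM and coordinate descent}, Math. Oper. Res., 45 (2020).
\bibitem{Usch} A.~Uschmajew, \emph{Local convergence of the alternating least squares algorithm for canonical tensor approximation}, SIAM J. Matrix Anal. Appl., 33 (2012).
\bibitem{WZ} J.~Wang and L.~Zhao, \emph{Convergence and applications of ADMM on the multi-convex problems}, arXiv:1902.10882 (2019).
\bibitem{WYZ} Y.~Wang, W.~Yin, and J.~Zeng, \emph{Global convergence of ADMM in nonconvex nonsmooth optimization}, J. Sci. Comput., 78 (2019).
\bibitem{Wil} D.~Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{apdx:sharp}
We construct two convex blocks whose coordinates $\xi$ and $\eta$ alternate between $1$ and $-1$. A block updated between them always sees $\xi+\eta=0$, whereas $\xi+\eta=\pm2$ at the end of every iteration. Until the last subsection, we assume that $\ell<N$.

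\subsection{The Problem}
With $t_\pm=\max\{\pm t,0\}$, let
$$f(\xi,t)=t^2+\frac{t_+^{3/2}}{\sqrt{2+\xi}}+\frac{t_-^{3/2}}{\sqrt{2-\xi}}\quad\text{if }|\xi|\leq1,\qquad f(\xi,t)=\infty\quad\text{otherwise}.$$
The two fractions are perspectives of the convex functions $t_\pm^{3/2}$, composed with affine maps. Hence $f$ is convex. It is also semialgebraic and continuous on its closed domain.

Take $x_i=(\xi,t)$, $x_j=u$, $x_\ell=(\eta,t')$, $Z_1=\zeta$, and $Z_2=(z,z')$, and consider
\begin{equation}\label{eq:counter}
\left\{\begin{array}{rl}
\inf&f(\xi,t)+\frac12u^2+|u|+f(\eta,t')+\frac12(\zeta+1)^2-\frac12(z^2+z'^2)\\[3pt]
&u(\xi+\eta)-\zeta=0,\qquad t-z=0,\qquad t'-z'=0 .
\end{array}\right.
\end{equation}
Every other block is a scalar that occurs in no constraint and contributes its square to the objective. Denote the three multipliers by $\lambda,\mu,\mu'$.

Here $Q_1=-1$, $Q_2=-I$, and $M_1=M_2=1$. On the feasible set $f(\xi,t)-\frac12z^2\geq\frac12t^2$, and likewise for $(\eta,t')$, so the objective is coercive there. For $\rho>2$, every subproblem is coercive and attains its minimum. The only edges are $ij$ and $j\ell$. With $\rho_0=2$, all blocks are convex, and all except $i$ and $\ell$ are strongly rigid. This proves (a).

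\subsection{An Invariant Set}
Fix $\rho>2$, and let $\beta=3/(4\rho(\rho+1)^2)$. For $s\in\{\pm1\}$, say that an iterate is in \emph{state $s$} if
$$u=0,\qquad\eta=-s,\qquad\mu=-z,\qquad\mu'=-z',\qquad sz,\ sz'\in(0,\beta).$$
We claim that one iteration leads from state $s$ to state $-s$, that $\xi^+=\eta^+=s$, and that all minimizers are unique. A superscript $+$ denotes the updated value. We treat $s=1$; the other case follows in the same way from $f(-\xi,-t)=f(\xi,t)$.

Since $u=0$, block $i$ minimizes
\begin{equation}\label{eq:osc}
f(\xi,t)-bt+\frac\rho2t^2,\qquad b=\rho z-\mu=(\rho+1)z>0 .
\end{equation}
This function is nonnegative for $t\leq0$, and negative for $|\xi|\leq1$ and small $t>0$. For $t>0$ it is strictly decreasing in $\xi\in[-1,1]$. Thus $\xi^+=1$, and $t^+$ is the unique positive solution of
$$(\rho+2)t+\tfrac{\sqrt3}{2}\sqrt t=b .$$
In particular,
\begin{equation}\label{eq:tsmall}
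0<\rho t^+\leq\tfrac43\rho b^2=z^2/\beta<z .
\end{equation}
Next, $\xi^++\eta=0$, so block $j$ minimizes $\frac12u^2+|u|$, and $u^+=0$. Block $\ell$ then solves a problem of the form \eqref{eq:osc}, which gives $\eta^+=1$. The updates of $z$ and $\mu$ are
$$z^+=\frac{\mu+\rho t^+}{\rho-1}=\frac{\rho t^+-z}{\rho-1},\qquad\mu^+=-z^+ .$$
By \eqref{eq:tsmall}, $-\beta<z^+<0$. The same holds for $z'$, which proves the claim.

Along such a run, $\lambda^k=\zeta^k+1$ and $\zeta^{k+1}=\zeta^k/(\rho+1)$ for $k\geq1$. The run is bounded, and every limit point has $u=\zeta=0$ and $\xi+\eta=\pm2$. Stationarity in $\zeta$ forces the first multiplier to equal $1$. Stationarity in $u$ then requires $0\in[-1,1]\pm2$, which is false. This proves (b).

\subsection{Stability}
Fix an initial point in state $1$, and perturb it slightly, keeping $x^0\in\dom\phi$. The first subproblem of block $i$ is \eqref{eq:osc}, with $b=\rho z^0-\mu^0$ close to its original positive value, plus a function of $\xi$ whose derivative is $O(|u^0|)$ on $[-1,1]$.

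For each fixed $\xi$, the optimal $t$ is at least some $\tau>0$, uniformly in $\xi$ and in the perturbation. For $t\geq\tau$, we have $\partial f/\partial\xi\leq-\frac12(\tau/3)^{3/2}$. So, for a small enough perturbation, the minimizer is unique, $\xi^1=1$, and $t^1$ depends continuously on $b$.

The linear coefficient in the $u$-subproblem is $(\lambda^0-\rho\zeta^0)(1+\eta^0)$. Its absolute value is less than $1$ for a small perturbation, so $u^1=0$ and then $\eta^1=1$. By continuity, $z^1$ and $(z')^1$ lie in $(-\beta,0)$, and \eqref{eq:dual} gives the required values of the multipliers. The first iterate is therefore in state $-1$. This proves (c).

\subsection{The Case $\ell=N$}
In \eqref{eq:counter}, delete $t'$, $z'$, and their constraint. Take $Z_0=\eta$, and replace $f(\eta,t')$ by $h(\eta)=\iota_{[-1,1]}(\eta)$. Property (a) holds as before. When $u=0$, every $\eta\in[-1,1]$ is optimal in the final subproblem. Choosing $\eta^+=\xi^+$ reproduces the run above and proves (b). \qed

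\begin{rmk}\label{rmk:osc}
The problem $\inf\{f(\xi,t)-\frac12z^2:t-z=0\}$ has an interaction graph with no edges and satisfies the hypotheses of Theorem~\ref{thm:kl}(a). Starting from $0<z^0<\beta$ and $\mu^0=-z^0$, the calculation above gives $\xi^k=(-1)^{k-1}$ for all $k\geq1$, with unique minimizers throughout.
\end{rmk}

\section{Proof of Lemma~\ref{lma:seq}}\label{apdx:seq}
We may assume that $e_k>0$ for all $k$. Take every third element of the given set to obtain indices with $k_m\geq k_{m-1}+3$ and $k_m=O(m)$. Put $b_m=e_{k_m+1}$. By monotonicity,
$$b_m^{2\theta}\leq e_{k_m}^{2\theta}\leq c\,(e_{k_m-2}-e_{k_m+1})\leq c\,(b_{m-1}-b_m).$$
If $\theta=\frac12$, then $b_m$ decreases geometrically. So does $e_k$, and the bound on the sum follows from $\sqrt{e_l-e_{l+1}}\leq\sqrt{e_l}$.

Otherwise, let $\alpha=2\theta-1\in(0,1)$. If $b_{m-1}\leq2b_m$, then
$$b_m^{-\alpha}-b_{m-1}^{-\alpha}\geq\alpha\, b_{m-1}^{-2\theta}(b_{m-1}-b_m)\geq\frac{\alpha}{4^\theta c}.$$
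If $b_{m-1}>2b_m$, the same difference is at least $(2^\alpha-1)b_1^{-\alpha}$. Summing gives $b_m=O(m^{-1/\alpha})$, and hence $e_k=O(k^{-1/\alpha})$. By the Cauchy--Schwarz inequality,
$$\sum_{l=n}^{2n-1}\sqrt{e_l-e_{l+1}}\leq\sqrt{ne_n}=O\big(n^{-(1-\theta)/\alpha}\big).$$
Summing over $n=k,2k,4k,\ldots$ completes the proof. \qed

\end{document}
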